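\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\EW}{\mathbb{E}_{\mathbb{W}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Exact Breakdown Threshold for Risk-Sensitive Filtering of Linearly Observed Systems with Poisson Jumps and Correlated Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

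\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper determines the critical risk parameter in the exponential-quadratic filtering problem for a class of jump-diffusions. Below it an optimal filter exists, and above it every filter has infinite cost. The sensor is linear, the drift is linear up to a bounded term, the diffusion and small-jump coefficients are bounded, and the signal and observation noises may be correlated. The large jumps have positive densities with a tail index in $(0,\infty]$, and intensities bounded above and below. They are either hidden, or announced in the sense that only their times are observed. For every nonzero quadratic loss, the critical parameter is given explicitly in terms of the tail indices, the loss matrix and the observability structure. It does not depend on the horizon, the bounded terms or the correlation. It is also the best exponential decay rate that causal filters can approach for the tail of the integrated error. For a scalar Cauchy process in standard white noise it equals $1/4$. Finiteness at the critical parameter itself is not decided.

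\section{Introduction}

Risk-sensitive control replaces the mean of a cost by the mean of its exponential, with a parameter $\theta>0$ measuring risk aversion. For quadratic costs the criterion becomes infinite once $\theta$ is too large, whatever the decision maker does. This is called breakdown, and locating it is the basic well-posedness question of the theory. For linear Gaussian systems it is governed by Riccati equations; see Jacobson \cite{Jac73}, Whittle \cite{Whi81}, and Bensoussan and van Schuppen \cite{BvS85}. The corresponding filtering problem was solved by Speyer et al.\ \cite{SFB92}, and for general Gaussian signals by Kleptsyna et al.\ \cite{KLV08,KLV09}.

Nonlinear risk-sensitive filters are usually studied through an information state, which solves a Zakai equation modified by the running cost. Charalambous et al.\ \cite{CDE98} found finite-dimensional cases. Fleming and McEneaney \cite{FM01} and Boel et al.\ \cite{BJP02} connected such filters with robust estimation, and Malcolm et al.\ \cite{MEJ05} treated filtering and smoothing of continuous-time Markov processes. Nagai \cite{Nag01} solved a modified Zakai equation explicitly for a Gaussian factor model.

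For jump-diffusions with correlated noises, the risk-neutral filtering equations can be found in Ceci and Colaneri \cite{CC12} and Germ and Gy\"ongy \cite{GG22}. Lin and Shi \cite{LS25} gave a risk-sensitive maximum principle for such systems and derived the modified Zakai equation. They pointed out that the Poisson terms make an explicit solution in the manner of \cite{Nag01} hard to find. Their formulation allows costs of quadratic growth, whereas the backward equation theory they use requires bounded terminal data. It is thus left open when an exponential-quadratic criterion is finite in the presence of jumps.

The closest non-Gaussian results on breakdown that we know of concern a fixed unknown parameter. Merhav \cite{Mer17} used changes of measure to bound exponential moments of the quadratic error from below; see Atar et al.\ \cite{ACD13} for related inequalities. Azizan and Hassibi \cite{AH19} proved the risk-sensitive optimality of mirror descent for exponential families with matching Bregman losses. We know of no earlier result giving the critical parameter for a signal with heavy-tailed jumps.

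Starting from the filtering model of \cite{LS25}, with a linear sensor as in its investment example, we compute the critical parameter $\theta_c$. Let $\alpha_1$ and $\alpha_2$ be the tail indices of the hidden and the announced jumps. Under Assumptions \ref{A1} and \ref{A2} below, $\theta_c=0$ if the loss penalizes a direction that the sensor does not measure directly. Otherwise, $\theta_c$ is the supremum of all $\theta$ with $\theta q_*<1$ and
\begin{equation}\label{intro}
\sum_{j=1}^{n_o}\frac{\theta q_j}{1-\theta q_j}+\frac{2\theta q_*}{1-\theta q_*}<\alpha_1,
\qquad
\sum_{j=1}^{n_o}\frac{\theta q_j}{1-\theta q_j}<\alpha_2 .
\end{equation}
Here $n_o$ is the observability rank, the $q_j$ are eigenvalues of the loss matrix compressed to a chain of subspaces of the output space, and $q_*$ is the largest of them.

The contributions of the paper are as follows.

(1) In contrast with the Gaussian results \cite{SFB92,KLV08}, the threshold does not depend on the horizon or on the size of the signal noise. Jumps of arbitrarily small intensity already determine it. The bounded coefficients may be arbitrary predictable processes, so they may depend on the state, on the observation and on a control.

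(2) Exponential-quadratic filtering can be well posed for signals that do not even have a mean. We prove this with a bank of the Gaussian filters of \cite{SFB92,KLV08}, mixed with weights raised to the power $1-\theta q_*$. The construction combines the Gaussian sums of Alspach and Sorenson \cite{AS72} with a potential argument of the kind used in online learning (Koolen and van Erven \cite{KvE15}). The power plays the same role as in Campbell's coding theorem \cite{Cam65}.

(3) The converse holds for all causal filters. Like the bounds of \cite{Mer17,ACD13}, it uses changes of measure. It shows that the cost of learning the size of a jump and the cost of finding its time multiply, which accounts for the two terms in the first inequality of \eqref{intro}.

(4) We give explicit thresholds for stable signals, for tracking models, and for the factor model of \cite{LS25} with random jump sizes.

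Section 2 sets up the problem and makes two reductions. Section 3 constructs the filter, proves the converse and concludes with the main theorem. Section 4 contains the applications, and Section 5 lists what remains open. Three lemmas are proved in the appendices.

\section{Problem formulation and preliminaries}

Fix $T>0$. A complete probability space $(\Omega,\mathcal F,\bar\PP)$ carries a process $(W^1,W^2)$ with values in $\R^{d_1}\times\R^d$, a random measure $N_0$ with marks in a Polish space $E_0$, and random measures $N_1,N_2$ with marks in $\R^n$. Let $\mathbb F=(\mathcal F_t)$ be the augmented filtration that they generate. With respect to $\mathbb F$, the pair $(W^1,W^2)$ is a standard Brownian motion, and $N_0$ is a Poisson random measure with $\sigma$-finite intensity $\nu_0(de)dt$ and compensated measure $\tilde N_0$. For $i=1,2$, $N_i$ is a marked point process with compensator $\lambda^i_t(e)\nu_i(de)dt$. The three random measures have no common jump times.

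The $\R^n$-valued state starts from a deterministic point $x_0$ and satisfies
\begin{equation}\label{state}
dx_t=(Ax_t+b_t)dt+\sigma^1_tdW^1_t+\sigma^2_tdW^2_t+\int_{E_0}f_t(e)\tilde N_0(de,dt)+\sum_{i=1}^2\int_{\R^n}e\,N_i(de,dt).
\end{equation}
The observation is the pair $(Y,\bar N)$, where
\begin{equation}\label{obs}
dY_t=Hx_tdt+dW^2_t,\quad Y_0=0,\qquad \bar N_t=N_2(\R^n\times(0,t]).
\end{equation}
This is the same as observing one jump-diffusion $Y+f_3\bar N$ with a constant vector $f_3\neq0$. We call the jumps of $N_1$ \emph{hidden} and those of $N_2$ \emph{announced}. Both are called large jumps.

The set $\mathcal U_{ad}$ of admissible filters consists of the processes $u_t=u(t,Y,\bar N)$, given by an $\R^n$-valued predictable functional on path space, with $\int_0^T|u_t|^2dt<\infty$ a.s. We write $|z|_Q^2=z^\top Qz$, and $\|\cdot\|$, $\|\cdot\|_Q$ for the corresponding $L^2$ norms in time. For $\theta>0$, the problem is to minimize
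\begin{equation}\label{cost}
J_\theta(u)=\bar\E\exp\Big\{\frac\theta2\int_0^T|x_t-u_t|_Q^2\,dt\Big\},\qquad u\in\mathcal U_{ad}.
\end{equation}

\begin{assumption}\label{A1}
The matrices $A,Q\in\R^{n\times n}$ and $H\in\R^{d\times n}$ are constant, $H$ has rank $d$, and $Q\ne0$ is symmetric and nonnegative definite. The coefficients $b,\sigma^1,\sigma^2,f,\lambda^1,\lambda^2$ are $\mathbb F$-predictable and, for a constant $K$,
\[
|b_t|+|\sigma^1_t|+|\sigma^2_t|+|f_t(e)|+\int_{E_0}|f_t|^2d\nu_0\le K,\qquad K^{-1}\le\lambda^i_t(e)\le K .
\]
\end{assumption}

\begin{assumption}\label{A2}
At least one of $\nu_1,\nu_2$ is nonzero. Each nonzero $\nu_i$ has a continuous, strictly positive density $\varphi_i$ on $\R^n$ such that
\[
\lim_{|e|\to\infty}\frac{\ln\varphi_i(e)}{\ln|e|}=-(n+\alpha_i),\qquad \alpha_i\in(0,\infty].
\]
If $\nu_i=0$, we set $\alpha_i=\infty$.
\end{assumption}

In particular, $\nu_1$ and $\nu_2$ are finite. Gaussian jump sizes correspond to $\alpha_i=\infty$. Isotropic $\alpha$-stable noise corresponds to $\alpha_1=\alpha$, with the singular part of its L\'evy density near the origin placed in $N_0$.

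Both assumptions are in force throughout. The letter $C$ denotes finite positive constants that may change from line to line.

\subsection{The critical parameter}

Let $n_o$ be the rank of the observability matrix of $(A,H)$. Define subspaces of $\R^d$ by
\[
\cV_0=\R^d,\qquad \cV_k=HA^k\big(\ker H\cap\ker HA\cap\dots\cap\ker HA^{k-1}\big),\quad k\ge1 .
\]

\begin{lemma}\label{canon}
The spaces $\cV_k$ decrease, $\sum_k\dim\cV_k=n_o$, and they do not change when $A$ is replaced by $A-LH$ with $L\in\R^{n\times d}$. Moreover, $L$ can be chosen so that, as spaces of functions of $t$,
\begin{equation}\label{resp}
\big\{He^{(A-LH)t}z:\ z\in\R^n\big\}=\Big\{\sum_ky_kt^k:\ y_k\in\cV_k\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
If $HA^lz=0$ for $l<k$, then $(A-LH)^lz=A^lz$ for $l\le k$. This gives the invariance. We use Brunovsk\'y's theorem \cite{Bru70} in its transposed form. It says that an observable pair with $d$ independent outputs becomes $d$ decoupled chains of integrators, each observed at its end, after an output injection and changes of basis in the state and output spaces. Apply it modulo the unobservable subspace. We obtain $L$, a basis $w_1,\dots,w_d$ of $\R^d$ and integers $\kappa_i\ge1$ with sum $n_o$, such that the left side of \eqref{resp} is spanned by the functions $w_it^k$, $k<\kappa_i$. Now $\cV_k$ is the set of $k$-th derivatives at $0$ of those functions in this space whose lower derivatives vanish at $0$. Hence $\cV_k=\operatorname{span}\{w_i:\kappa_i>k\}$, and the remaining claims follow.
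\end{proof}

Set
\[
\theta_0=\sup\{\theta\ge0:\ \theta Q\le H^\top H\}<\infty .
\]
We have $\theta_0>0$ exactly when $\ker H\subset\ker Q$. If $\theta_0=0$, put $\theta_c=0$.

If $\theta_0>0$, then $Q=H^\top Q_0H$ for a unique symmetric $Q_0\ge0$, and $\theta_0=1/q_*$, where $q_*$ is the largest eigenvalue of $Q_0$. For each $k$, take the eigenvalues of the quadratic form $Q_0$ restricted to the Euclidean space $\cV_k$. List all of them, with multiplicity, as $q_1,\dots,q_{n_o}$. The functions
\[
\chi(\theta)=\sum_{j=1}^{n_o}\frac{\theta q_j}{1-\theta q_j},\qquad \gamma(\theta)=\frac{\theta q_*}{1-\theta q_*}
\]
increase continuously and strictly from $0$ to $\infty$ on $[0,\theta_0)$. Define
\begin{equation}\label{thetac}
\theta_c=\sup\big\{\theta\in(0,\theta_0):\ \chi(\theta)+2\gamma(\theta)<\alpha_1,\ \ \chi(\theta)<\alpha_2\big\}.
\end{equation}

\subsection{An equivalent problem}\label{sec-red}

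We first remove the random intensities. Let $\Lambda_0$ be the number of large jumps on $[0,T]$. Since their intensity is bounded, $\Lambda_0$ has all exponential moments. The local martingale
\[
\Gamma_t=\exp\Big\{-\sum_{i=1}^2\int_0^t\!\!\int\ln\lambda^i_s(e)\,N_i(de,ds)+\sum_{i=1}^2\int_0^t\!\!\int(\lambda^i_s(e)-1)\nu_i(de)ds\Big\}
\]
satisfies $\sup_t|\ln\Gamma_t|\le C(1+\Lambda_0)$. So it is a martingale, and $\Gamma_T$ has moments of all positive and negative orders. Under $\PP=\Gamma_T\bar\PP$, the noises $W^1,W^2,N_0,N_1,N_2$ are independent Brownian motions and Poisson random measures, and $N_i$ has intensity $\nu_i(de)dt$. By H\"older's inequality, a filter with finite cost at $\theta$ under one of the two measures has finite cost at every $\theta'<\theta$ under the other. To locate the threshold we may therefore work under $\PP$, with expectation $\E$.

Next, take $L$ from Lemma \ref{canon} and let $do_t=(A-LH)o_tdt+LdY_t$, $o_0=x_0$. The process $x'=x-o$ solves \eqref{state} with $(A,\sigma^2,x_0)$ replaced by $(A-LH,\sigma^2-L,0)$. The process $Y'=Y-\int_0^\cdot Ho_sds$ satisfies $dY'=Hx'dt+dW^2$. Since $do=Ao\,dt+LdY'$, each of $Y$ and $Y'$ is a causal function of the other. Replacing $u$ by $u-o$, we assume from now on that $x_0=0$ and that \eqref{resp} holds with $L=0$.

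Let $Z^i_t=\int_0^t\!\int e\,N_i(de,ds)$, and let $M$ be the sum of the integrals in \eqref{state} that contain $b,\sigma^1,\sigma^2$ and $f$. Then
\[
x=\cK(M+Z^1+Z^2),\qquad (\cK X)_t=X_t+\int_0^tAe^{A(t-s)}X_sds ,
\]
and $\cK$ is causal and bounded on $L^2$.

Write $\cJ=(N_1,N_2)$ and $\mathcal G_t=\mathcal F_t\vee\sigma(\cJ)$. By independence, $W^1,W^2,N_0$ keep their characteristics in $\mathbb G=(\mathcal G_t)$. For a $\mathbb G$-progressive $\beta$ with $\|\beta\|<\infty$ a.s., put
\[
\cD(\beta)=\exp\Big\{-\int_0^T\beta_t\cdot dW^2_t-\frac12\|\beta\|^2\Big\}.
\]
For every measurable $F\ge0$,
\begin{equation}\label{girs}
\E\Big[\cD(\beta)\,F\Big(\cJ,W^2+\int_0^\cdot\beta_sds\Big)\Big]\le\E F(\cJ,W^2).
\end{equation}
To see this, stop $\beta$ when $\int_0^t|\beta_s|^2ds$ reaches $k$, apply Girsanov's theorem, restrict to $\{\|\beta\|^2<k\}$ and let $k\to\infty$.

Finally, let $\PP^0$ be the measure on path space under which $Y$ has the Wiener law $\W$ and $\bar N$ is an independent Poisson process of rate $\nu_2(\R^n)$. By \eqref{girs} with $\beta=Hx$, the law of the observation is absolutely continuous with respect to $\PP^0$. So filters constructed under $\PP^0$ are well defined for our system. We write $\E^0$ for the expectation under $\PP^0$, and $\EW$ for integration over $Y$ with the path of $\bar N$ held fixed. We also put
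\[
\cE_t(h)=\exp\Big\{\int_0^th_s\cdot dY_s-\frac12\int_0^t|h_s|^2ds\Big\}.
\]

\section{Main results}

Whenever $0<\theta<\theta_0$ is given, we use the notation
\[
\Theta=\theta Q_0,\qquad P=I-\Theta,\qquad \rho=1-\theta q_*\in(0,1),\qquad \chi=\chi(\theta),\qquad \gamma=\gamma(\theta)=\frac{1-\rho}{\rho}.
\]
Note that $P\ge\rho I$. The cost then depends on $u$ only through the \emph{output filter} $v=Hu$, and every $\R^d$-valued filter $v$ is of this form. For a deterministic output path $h$ and a fixed path of $\bar N$, the cost of $v$ is
\[
j_\theta(h)=\EW\Big[\cE_T(h)\exp\Big\{\frac\theta2\|h-v\|_{Q_0}^2\Big\}\Big]\ge1 .
\]

\subsection{Gaussian solutions of the modified Zakai equation}

A \emph{Gaussian model} is a family of outputs $h^\zeta_t=\eta_t+\Psi_t\zeta$. Here $\eta$ and $\Psi$ are bounded predictable processes that depend only on $\bar N$, and $\zeta$ is a finite-dimensional standard normal vector, with expectation $\E_\zeta$. For an output filter $v$, put
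\[
\mu_t=\E_\zeta\Big[\cE_t(h^\zeta)\exp\Big\{\frac12\int_0^t|h^\zeta_s-v_s|_\Theta^2ds\Big\}\Big].
\]
This is the total mass of the risk-sensitive unnormalized filter of the model, and $\EW\mu_T=\E_\zeta j_\theta(h^\zeta)$. Define
\[
\Sigma_t=\Big(I+\int_0^t\Psi_s^\top P\Psi_sds\Big)^{-1},\qquad
D_t=\exp\Big\{\frac12\int_0^t\operatorname{tr}(\Theta\Psi_s\Sigma_s\Psi_s^\top)ds\Big\},
\]
and let $\hat h=\eta+\Psi\hat\zeta$, where
\begin{equation}\label{kalman}
d\hat\zeta_t=\Sigma_t\Psi_t^\top\big(dY_t-\hat h_tdt+\Theta(\hat h_t-v_t)dt\big),\qquad\hat\zeta_0=0 .
\end{equation}
The identity in the next lemma is a case of the conditional Cameron--Martin formula of \cite{KLV08}. We include the proof because we need the lower bound for all admissible filters.

\begin{lemma}\label{gauss}
For every output filter $v$,
\begin{equation}\label{mu}
\mu_t=D_t\,\cE_t(\hat h)\exp\Big\{\frac12\int_0^t|\hat h_s-v_s|_\Theta^2ds\Big\}.
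\end{equation}
If $\Psi=0$ a.e.\ on a deterministic interval $[0,\sigma]$, where $\sigma=0$ is allowed, then $\EW\mu_T\ge D_T\,\EW\mu_\sigma$.
\end{lemma}

\begin{proof}
The exponent in the definition of $\mu_t$ is quadratic in $\zeta$. After normalization, the weighted law of $\zeta$ is Gaussian with covariance $\Sigma_t$ and mean $\Sigma_t\int_0^t\Psi^\top(dY-\Theta v\,ds-P\eta\,ds)$. This mean solves \eqref{kalman}. It\^o's formula now gives
\[
\frac{d\mu_t}{\mu_t}=\hat h_t\cdot dY_t+\frac12\Big(|\hat h_t-v_t|_\Theta^2+\operatorname{tr}(\Theta\Psi_t\Sigma_t\Psi_t^\top)\Big)dt,
\]
which is \eqref{mu}.

For the inequality we may assume $\EW\mu_T<\infty$. We claim that $\cE(\hat h)$ is a martingale. Let $\tau_k$ be the first time, capped at $T$, at which $\int_0^t|\hat h|^2ds$ reaches $k$. Let $\E_k$ be the expectation under $\cE_{\tau_k}(\hat h)\W$. By its definition $\mu$ is a submartingale. So \eqref{mu}, the bound $D\ge1$ and Jensen's inequality give
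\[
\E_k\int_0^{\tau_k}|\hat h-v|_\Theta^2ds\le2\ln\EW\mu_T .
\]
Under the new measure, $Y-\int\hat h\,ds$ is a Brownian motion up to $\tau_k$. Hence \eqref{kalman} shows that $\E_k\int_0^{\tau_k}|\hat h|^2ds$ is bounded in $k$. This quantity is twice the entropy of the density $\cE_{\tau_k}(\hat h)$. These densities are therefore uniformly integrable, which proves the claim.

Now drop the integral over $[\sigma,T]$ in the last factor of \eqref{mu} at $t=T$, use the martingale property, and note that $D_\sigma=1$.
\end{proof}

We apply this to jumps of Gaussian size. By the Gram--Schmidt procedure, we can choose a basis $w_1,\dots,w_d$ of $\R^d$ with $w_i^\top Pw_j=\delta_{ij}$ and $\cV_k=\operatorname{span}\{w_i:\kappa_i>k\}$ for all $k$. Put $\gamma_i=w_i^\top\Theta w_i\geq0$. The sum of the $\gamma_i$ over $\{i:\kappa_i>k\}$ is the trace of the form $\Theta$ relative to the form $I-\Theta$ on $\cV_k$. Summing over $k$ gives
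\begin{equation}\label{chi}
\sum_{i=1}^d\kappa_i\gamma_i=\chi .
\end{equation}
By \eqref{resp}, there is an invertible $B\in\R^{n\times n}$ such that the columns of $He^{At}B$ are the functions $w_it^k$, $k<\kappa_i$, together with $n-n_o$ zero columns. Set
\[
G(t)=He^{At}B\,\one_{\{t>0\}}.
\]
A jump of size $Bz$ at time $s$ adds $G(t-s)z$ to the output.

\begin{lemma}\label{det}
{\rm(i)} If $\Psi_t=\big(R_1G(t-s_1),\dots,R_kG(t-s_k)\big)$ with $R_l\ge1$ and $s_l\in[0,\infty]$, then $D_T\le\prod_{l=1}^k(C_0R_l^\chi)$.

{\rm(ii)} If $\Psi_t=RG(t-\tau)\one_{\{t>\sigma\}}$ with $R\ge1$ and $0\le\tau\le\sigma\le3T/4$, then $D_T\ge C_0^{-1}R^\chi$.

The constant $C_0$ does not depend on $k$, on the times or on the scales.
\end{lemma}

\begin{proof}
Every nonzero column of $\Psi_t$ is a scalar function times one of the $w_i$. Collect the scalar functions belonging to $w_i$ in a vector $\phi_i(t)$. Since the $w_i$ are $P$-orthonormal, $\Sigma_t^{-1}$ is block diagonal, with blocks $I_i(t)=I+\int_0^t\phi_i\phi_i^\top ds$. Therefore
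\[
\operatorname{tr}(\Theta\Psi\Sigma\Psi^\top)=\sum_i\gamma_i\phi_i^\top I_i^{-1}\phi_i=\sum_i\gamma_i\frac{d}{dt}\ln\det I_i,
\qquad D_T=\prod_i\big(\det I_i(T)\big)^{\gamma_i/2}.
\]
In case (i), Hadamard's inequality gives $\det I_i(T)\le\prod_l(CR_l^2)^{\kappa_i}$. In case (ii), $\det I_i(T)$ is at least $R^{2\kappa_i}$ times the Gram determinant of $(t-\tau)^k$, $k<\kappa_i$, on $[3T/4,T]$. That determinant is positive and does not depend on $\tau$. Both claims follow from \eqref{chi}.
\end{proof}

\subsection{A tempered Gaussian-sum filter}

The next lemma produces a single filter that performs well in countably many Gaussian models.

\begin{lemma}\label{mix}
Let $0<\theta<\theta_0$. Consider a countable family of Gaussian models $S$ that contains the null model $\eta=0$, $\Psi=0$. Let $\pi_S>0$ and $\bar D_S$ be constants such that $D^S_T\le\bar D_S$ and
\[
\Pi:=\sum_S(\pi_S\bar D_S)^\rho<\infty .
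\]
Then there is an output filter $v$ with $\sum_S\pi_S\,\E^0\mu^S_T\le\Pi^{1/\rho}$.
\end{lemma}

\begin{proof}
Suppose first that the family is finite. With $g^S=\hat h^S-v$, put
\begin{equation}\label{filter}
U^S_t=\pi_S\bar D_S\exp\Big\{\int_0^tg^S\cdot(dY-v\,ds)-\frac12\int_0^t|g^S|_P^2ds\Big\},
\qquad
v_t=\frac{\sum_S(U^S_t)^\rho\,\hat h^S_t}{\sum_S(U^S_t)^\rho}.
\end{equation}
Together with \eqref{kalman}, this is a locally Lipschitz equation for $(\hat\zeta^S,\ln U^S)_S$. Since $|v|\le\max_S|\hat h^S|$, the equations for the $\hat\zeta^S$ have linear growth. So these processes do not explode, and then neither do the $\ln U^S$. Thus there is a strong solution on $[0,T]$.

By It\^o's formula,
\[
d(U^S)^\rho=\rho(U^S)^\rho\Big[g^S\cdot(dY-v\,dt)+\frac12\big(\rho|g^S|^2-|g^S|_P^2\big)dt\Big].
\]
When we sum over $S$, the first terms cancel by the choice of $v$. The second terms are nonpositive because $P\ge\rho I$. Hence $\sum_S(U^S_T)^\rho\le\Pi$, and so $\sum_SU^S_T\le\Pi^{1/\rho}$ since $\rho<1$. By \eqref{mu}, $\pi_S\mu^S_T\le U^S_T\cE_T(v)$. The claim follows from $\E^0\cE_T(v)\le1$.

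For a countable family, enumerate the models starting with the null model, and let $v^k$ be the filter for the first $k$ of them. Projecting $v^k$ orthogonally onto the range of $\Theta$ does not change any $\mu^S_T$. The null model gives $\sup_k\E^0\exp\{\frac12\|v^k\|_\Theta^2\}<\infty$. So a subsequence of the projected filters converges weakly in $L^2(\PP^0\otimes dt)$ to a predictable $v$. Each map $v\mapsto\E^0\mu^S_T$ is convex, and it is strongly lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous, and the bound passes to the limit for every finite partial sum.
\end{proof}

\subsection{Construction of a filter with finite cost}

The process $M$ may depend on the observation noise and on the large jumps in an arbitrary way. We handle it by a causal encoding. The proof of the next lemma is in Appendix A.

\begin{lemma}\label{code}
There is a countable set of words $\fa$ with lengths $|\fa|\ge0$, containing at most $C^l$ words of length $l$, and there are deterministic step functions $M^\fa$, with $M^\emptyset=0$ for the empty word, such that the following holds. For a suitable random word $\fc$, the process $M^\fc$ is $\mathbb F$-adapted,
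\[
\|M-M^\fc\|^2\le C(1+|\fc|),\qquad\text{and}\qquad \E e^{s|\fc|}<\infty\quad\text{for all }s>0 .
\]
The words and the functions $M^\fa$ depend only on $n$, $K$ and $T$.
\end{lemma}

\begin{proposition}\label{suff}
If $0<\theta<\theta_c$, there is $u\in\mathcal U_{ad}$ such that $J_{\theta'}(u)<\infty$ for all $\theta'\in(0,\theta)$.
\end{proposition}

\begin{proof}
Choose finite numbers $a_1,a_2$ with $\chi+2\gamma<a_1<\alpha_1$ and $\chi<a_2<\alpha_2$. Let $O_0=\{|e|\le1\}$ and $O_m=\{2^{m-1}<|e|\le2^m\}$ for $m\ge1$. Let $\mathcal N_m$ be the law of $2^mB\zeta$, with $\zeta$ standard normal in $\R^n$. Its density on $O_m$ is at least $C^{-1}2^{-nm}$. By Assumption \ref{A2},
\begin{equation}\label{dom}
\nu_i|_{O_m}\le C2^{-a_im}\mathcal N_m,\qquad m\ge0,\quad i=1,2 .
\end{equation}

{\it Step 1: rounding the hidden jump times.} For $k\ge1$, a \emph{cell of order $k$} is the product of a set $O_m$ with one of the $k4^m$ equal subintervals of $(0,T]$. For a cell $c$, denote by $m(c)$ its scale and by $t_c$ the right endpoint of its interval.

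If $N_1$ has $k$ points, move each jump of $Z^1$ to the time $t_c$ of its cell of order $k$, keeping its size. Call the result $\bar Z^1$. Each move changes the path by at most $(T/k)^{1/2}$ in $L^2$, so $\|Z^1-\bar Z^1\|^2\le Tk$. Put
\[
h^\fa=H\cK(M^\fa+\bar Z^1+Z^2),\qquad r=Hx-h^\fc,\qquad \Lambda=1+|\fc|+\Lambda_0 .
\]
Each $h^\fa$ is a function of $\cJ$, and $r$ is $\mathbb G$-progressive. Moreover $\|r\|^2\le C\Lambda$, and $\Lambda$ has all exponential moments.

{\it Step 2: a dominating family of Gaussian models.} A model $S$ is specified by three pieces of data:
\begin{itemize}
\item a word $\fa$;
\item an integer $k\ge0$ and, if $k\geq1$, counts $(k_c)$ with sum $k$, indexed by the cells of order $k$;
\item an integer $k'\ge0$ and scales $m_1,\dots,m_{k'}\ge0$.
\end{itemize}
Let $T_1<T_2<\cdots$ be the jump times of $\bar N$, with $T_l=\infty$ for $l>\bar N_T$. Put $\eta^S=H\cK M^\fa$. Let $\Psi^S_t$ consist of $k_c$ blocks $2^{m(c)}G(t-t_c)$ for each cell $c$, and of the blocks $2^{m_l}G(t-T_l)$ for $l\le k'$. With $\varepsilon\in(0,1)$ to be chosen, set
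\[
\pi_S=\varepsilon^{|\fa|+k'}\prod_c\Big(\frac{C_12^{-a_1m(c)}}{k4^{m(c)}}\Big)^{k_c}\prod_{l=1}^{k'}\big(C_12^{-a_2m_l}\big).
\]

The probability that $N_1$ has exactly the counts $(k_c)$ is at most $\prod_c\big(T\nu_1(O_{m(c)})/(k4^{m(c)})\big)^{k_c}$. Given the counts, the sizes are independent, with laws proportional to $\nu_1|_{O_{m(c)}}$. Given $\bar N$, the announced sizes are independent of each other and of $N_1$, with law proportional to $\nu_2$. So by \eqref{dom} we can fix $C_1$, independently of $\varepsilon$, such that for every output filter,
\begin{equation}\label{dom2}
\sum_\fa\E\big[\varepsilon^{|\fa|+\bar N_T}j_\theta(h^\fa)\big]\le\sum_S\pi_S\,\E^0\mu^S_T .
\end{equation}

Take $\bar D_S$ from Lemma \ref{det}(i). The series $\sum_S(\pi_S\bar D_S)^\rho$ is a product of three series. The first two are
\[
\sum_\fa\varepsilon^{\rho|\fa|}\qquad\text{and}\qquad\sum_{k'\ge0}\Big(\sum_{m\ge0}\big(\varepsilon C_0C_12^{(\chi-a_2)m}\big)^\rho\Big)^{k'},
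\]
and we fix $\varepsilon$ so small that both converge. The $k$-th term of the third series, for $k\geq1$, is
\[
2^k\Big(\frac{C_0C_1}{k}\Big)^{\rho k}\sum_{\sum k_c=k}\ \prod_cy_c^{k_c},\qquad y_c=\frac12\,2^{-\rho(a_1+2-\chi)m(c)}\le\frac12 .
\]
The inequality $\chi+2\gamma<a_1$ is equivalent to $\rho(a_1+2-\chi)>2$. There are $k4^m$ cells of scale $m$, so $\sum_cy_c\le Ck$. The inner sum is at most $\prod_c(1-y_c)^{-1}\le e^{Ck}$. The $k$-th term is thus at most $C^kk^{-\rho k}$, which is summable. Lemma \ref{mix} now gives an output filter $v$ for which the right side of \eqref{dom2} is finite.

{\it Step 3: return to the true system.} Put
\[
\Xi=\cD(r)\,\varepsilon^{|\fc|+\bar N_T}\exp\Big\{\frac12\|h^\fc-v\|_\Theta^2\Big\}.
\]
On the event $\{\fc=\fa\}$ we have $\cD(r)=\cD(Hx-h^\fa)$, by the locality of stochastic integrals. Also $Y=\int h^\fa ds+\big(W^2+\int(Hx-h^\fa)ds\big)$. Applying \eqref{girs} for each $\fa$, we see that $\E\Xi$ is at most the left side of \eqref{dom2}. Hence $\E\Xi<\infty$.

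For $s\in(0,1)$ we have $s\|Hx-v\|_\Theta^2\le\|h^\fc-v\|_\Theta^2+\frac{s}{1-s}\|r\|_\Theta^2$. Therefore
\[
\exp\Big\{\frac{s^2}2\|Hx-v\|_\Theta^2\Big\}\le\Xi^s\,\cD(r)^{-s}e^{C\Lambda},
\]
where $C$ depends on $s$. The last two factors have moments of all orders, since $\|r\|^2\le C\Lambda$. By H\"older's inequality, any $u$ with $Hu=v$ has finite cost at $s^2\theta$ under $\PP$. Since $s<1$ is arbitrary, Section \ref{sec-red} gives the claim.
\end{proof}

\subsection{Lower bounds for arbitrary filters}

Let $x^J=\cK(Z^1+Z^2)$ be the state driven by the large jumps alone, and let $Y^J=\int_0^\cdot Hx^J_sds+W^2$. The first lemma removes $M$, and with it the correlation. It is proved in Appendix B.

\begin{lemma}\label{remove}
Let $J_\theta(u)<\infty$ and $0<\theta'<\theta$. Then for all sufficiently small $\delta>0$,
\[
\E\exp\Big\{\frac{\theta'}2\int_0^\delta|x^J_t-u(t,Y^J,\bar N)|_Q^2dt\Big\}<\infty .
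\]
Moreover, $u$ is square integrable on $[0,\delta]$, $\PP^0$-a.s.
\end{lemma}

The second lemma bounds from below the cost of detecting a jump of known size. It is proved in Appendix C. Let $w_*$ be a unit eigenvector of $Q_0$ for the eigenvalue $q_*$.

\begin{lemma}\label{time}
Let $0<\theta<\theta_0$ and $0<\varepsilon<1$. For $R\geq1$ and $\tau\in[0,T/2]$, put
\[
\ell=R^{\varepsilon-2},\qquad \sigma(\tau)=(\lfloor\tau/\ell\rfloor+2)\ell,\qquad \eta^\tau_t=Rw_*\one_{\{t>\tau\}} .
\]
There is a constant $C$ such that, for all large $R$ and every output filter $v$ that depends only on $Y$,
\[
\int_0^{T/2}\EW\Big[\cE_{\sigma(\tau)}(\eta^\tau)\exp\Big\{\frac12\int_0^{\sigma(\tau)}|\eta^\tau_t-v_t|_\Theta^2dt\Big\}\Big]d\tau\ge C^{-1}R^{(2-\varepsilon)\gamma}.
\]
\end{lemma}

\begin{proposition}\label{nec}
If $\theta>0$ and $J_\theta(u)<\infty$ for some $u\in\mathcal U_{ad}$, then $\theta\le\theta_c$.
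\end{proposition}

\begin{proof}
Fix $0<\theta_1<\theta_2<\theta$. By Lemma \ref{remove}, the filter $u$ has finite cost at $\theta_2$ for the signal $x^J$ on a short horizon. We denote this horizon by $T$ again, and we may shorten it further.

{\it Step 1: $\theta_2\le\theta_0$.} Otherwise the form $\theta_2Q-H^\top H$ is bounded below by some $c_0>0$ on a ball centred at some $z\in\R^n$. Take $T$ so small that $e^{At}z$ stays in this ball for $t\le T$.

Consider two configurations of large jumps with the same $\bar N$. Let $y,y'$ be their state paths, and let $\hat\jmath(y),\hat\jmath(y')$ be the conditional costs of $u$ at $\theta_2$. We have
\[
\|y-u\|_Q^2+\|y'-u\|_Q^2\ge\tfrac12\|y-y'\|_Q^2,\qquad \EW\sqrt{\cE_T(Hy)\cE_T(Hy')}=e^{-\|H(y-y')\|^2/8}.
\]
By the inequality of arithmetic and geometric means,
\begin{equation}\label{two}
\hat\jmath(y)+\hat\jmath(y')\ge2\exp\Big\{\frac18\big(\theta_2\|y-y'\|_Q^2-\|H(y-y')\|^2\big)\Big\}.
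\end{equation}

Choose $i$ with $\nu_i\ne0$. Let the first configuration consist of exactly $k$ jumps, all of type $i$, with times in $[0,T/2]$ and sizes in the unit ball. Obtain the second by adding $z$ to every size. Then $y'_t-y_t$ is the number of jumps up to time $t$ multiplied by a point of the ball around $z$. So the exponent in \eqref{two} is at least $c_0Tk^2/16$. Since $\varphi_i$ is bounded below on compact sets, integrating over these configurations shows that the cost is at least $C^{-k}e^{c_0Tk^2/16}/k!$ for every $k\geq1$. This contradicts its finiteness.

Thus $\theta_1<\theta_0$. In the remaining steps, $\Theta,B,G,\chi,\gamma$ refer to $\theta_1$, and $v=Hu$. If $\alpha_i<\infty$ and $a>\alpha_i$, then $\varphi_i(e)\ge C^{-1}(1+|e|)^{-n-a}$. Keeping only the configurations with a single jump, of type $i$, we get
\begin{equation}\label{one}
\int_0^{T/2}\!\!\int_{\R^n}j_{\theta_2}\big(G(\cdot-\tau)z\big)(1+|z|)^{-n-a}dz\,d\tau<\infty .
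\end{equation}
Here $\bar N=0$ if $i=1$, and $\bar N=\one_{[\tau,T]}$ if $i=2$.

{\it Step 2: $\chi\le\alpha_2$.} We may assume $\alpha_2<\infty$. For $R\ge1$, the density of $R\zeta$ is at most $CR^a(1+|z|)^{-n-a}$. By Lemma \ref{gauss} with $\sigma=0$, Lemma \ref{det}(ii) and \eqref{one},
\[
C^{-1}R^\chi\le\int_0^{T/2}\E_\zeta\,j_{\theta_1}\big(RG(\cdot-\tau)\zeta\big)d\tau\le CR^a .
\]
Let $R\to\infty$ and then $a\downarrow\alpha_2$.

{\it Step 3: $\chi+2\gamma\le\alpha_1$.} We may assume $\alpha_1<\infty$. For deterministic outputs $h,h'$ we have
\begin{equation}\label{pert}
j_{\theta_1}(h')\le e^{C\|h-h'\|^2}j_{\theta_2}(h).
\end{equation}
Indeed, with $s=(\theta_1/\theta_2)^{1/2}$,
\[
\theta_1\|h'-v\|_{Q_0}^2\le s\theta_2\|h-v\|_{Q_0}^2+C\|h-h'\|^2 .
\]
Apply H\"older's inequality under $\cE_T(h)\W$, where the ratio $\cE_T(h')/\cE_T(h)$ is lognormal. Then use $j_{\theta_2}(h)^s\le j_{\theta_2}(h)$.

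Fix $\varepsilon\in(0,1)$ and use the notation of Lemma \ref{time}. Since $w_*\in\cV_0$, there is $z_*$ with $G(t)z_*=w_*$ for all $t>0$. Consider
\[
z=Rz_*+R^{1-\varepsilon}\zeta,\qquad h^{\tau,\zeta}_t=\eta^\tau_t+R^{1-\varepsilon}G(t-\tau)\zeta\,\one_{\{t>\sigma(\tau)\}} .
\]
The output $h^{\tau,\zeta}$ differs from $G(\cdot-\tau)z$ only on an interval of length at most $2\ell$. Their squared distance is at most $CR^{-\varepsilon}|\zeta|^2$. For large $R$, the factor in \eqref{pert} is therefore at most $e^{|\zeta|^2/4}$. Since $1+|z|\le CR(1+|\zeta|)$, we also have
\[
e^{-|\zeta|^2/4}\,d\zeta\le CR^{a+n\varepsilon}(1+|z|)^{-n-a}dz .
\]
So \eqref{one} and \eqref{pert} give
\[
\int_0^{T/2}\E_\zeta\,j_{\theta_1}(h^{\tau,\zeta})\,d\tau\le CR^{a+n\varepsilon}.
\]

For each $\tau$, the family $h^{\tau,\zeta}$ is a Gaussian model with $\Psi=0$ on $[0,\sigma(\tau)]$. By Lemmas \ref{gauss}, \ref{det}(ii) and \ref{time}, the left side is at least $C^{-1}R^{(1-\varepsilon)\chi+(2-\varepsilon)\gamma}$ for large $R$. Let $R\to\infty$, and then $\varepsilon\downarrow0$ and $a\downarrow\alpha_1$.

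Since $\chi(\cdot)$ and $\gamma(\cdot)$ are strictly increasing, the three steps give $\theta_1\le\theta_c$. Finally let $\theta_1\uparrow\theta$.
\end{proof}

\subsection{The breakdown threshold}

We can now combine the two bounds.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $\theta_c=0$ if $\ker H\not\subset\ker Q$, and let $\theta_c$ be given by \eqref{thetac} otherwise. Then the following statements hold for the problem \eqref{state}--\eqref{cost}, on every horizon $T>0$.
\begin{enumerate}
\item[\rm(i)] If $0<\theta<\theta_c$, then $\inf_{u\in\mathcal U_{ad}}J_\theta(u)$ is finite and attained. For an optimal filter $\bar u$, the process $Q\bar u$ is unique up to $\bar\PP\otimes dt$-null sets.
\item[\rm(ii)] If $\theta>\theta_c$, then $J_\theta(u)=\infty$ for every $u\in\mathcal U_{ad}$.
\item[\rm(iii)] The best tail exponent of the integrated error is
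\[
\sup_{u\in\mathcal U_{ad}}\ \liminf_{r\to\infty}\ -\frac1r\ln\bar\PP\Big(\frac12\int_0^T|x_t-u_t|_Q^2dt>r\Big)=\theta_c .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Finiteness in (i) follows from Proposition \ref{suff}, applied to a parameter between $\theta$ and $\theta_c$. If $(u^k)$ is a minimizing sequence with finite costs, Jensen's inequality shows that $Q^{1/2}(u^k-u^1)$ is bounded in $L^2(\bar\PP\otimes dt)$. The cost is a strictly convex, lower semicontinuous function of this process. So a weak limit point gives a minimizer, and uniqueness follows.

Statement (ii) is Proposition \ref{nec}. For (iii), recall that for a random variable $\xi\ge0$, the number $\sup\{\theta\ge0:\bar\E e^{\theta\xi}<\infty\}$ equals $\liminf_{r\to\infty}-r^{-1}\ln\bar\PP(\xi>r)$.
\end{proof}

\begin{remark}
The formula can be read from the proof. A jump of size about $R$ has probability about $R^{-\alpha_i}$. Learning its size multiplies the cost by $R^\chi$. If the jump is hidden, its time must also be found to within $R^{-2}$, and this multiplies the cost by $R^{2\gamma}$.
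\end{remark}

\begin{remark}
The filter of Proposition \ref{suff} is built from $A,H,Q,x_0,\nu_1,\nu_2,K,T$ and $\theta$ alone. It has finite cost for all coefficients $b,\sigma^i,f,\lambda^i$ that satisfy Assumption \ref{A1}. In particular, if these coefficients contain a separate control, as in \cite{LS25}, then no choice of that control changes the threshold.
\end{remark}

\section{Applications to stable signals, tracking and a factor model}

{\bf Output error.} If $Q=H^\top H$, then every $q_j$ equals $1$, and
\[
\theta_c=\min\Big\{\frac{\alpha_1}{\alpha_1+n_o+2},\ \frac{\alpha_2}{\alpha_2+n_o}\Big\},
\]
where a fraction is read as $1$ if $\alpha_i=\infty$. For an isotropic $\alpha$-stable signal in $\R^n$ with $0<\alpha<2$ and $H=Q=I$, this gives $\theta_c=\alpha/(\alpha+n+2)$. For the scalar Cauchy process, $\theta_c=1/4$.

Compare this with the scalar Brownian signal and $H=Q=1$. There the value is finite as long as the Riccati equation $\dot\Sigma=1+(\theta-1)\Sigma^2$, $\Sigma_0=0$, has a solution on $[0,T]$ \cite{KLV08}. This means $\theta<1+\pi^2/(4T^2)$. Adding hidden jumps at any positive rate lowers the threshold to $1$ if their sizes are Gaussian, and to $1/4$ if their sizes are Cauchy.

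\medskip
{\bf Tracking.} Let $x^1,x^2$ be two observed positions with a common unobserved velocity $x^3$. Thus $Ax=(x^3,x^3,0)^\top$ and $Hx=(x^1,x^2)^\top$. Assume $\nu_2=0$. If the loss penalizes the velocity error, then $\theta_c=0$, however light the tails of the jumps are.

Suppose instead that only the error in $x^1$ is penalized, with weight one. Then $Q_0=\operatorname{diag}(1,0)$ and $\cV_1=\operatorname{span}\{(1,1)^\top\}$, so the $q_j$ are $1$, $0$ and $1/2$. For finite $\alpha_1$, the threshold is the root in $(0,1)$ of
\[
\frac{3\theta}{1-\theta}+\frac{\theta}{2-\theta}=\alpha_1 .
\]
For $\alpha_1=1$ it is $1-\sqrt{3/5}\approx0.225$. Without the second sensor it would be $1/5$.

\medskip
{\bf A factor model.} Consider the market of \cite[Section 4]{LS25}, with random jump sizes in the factor. Let $W$ be a two-dimensional Brownian motion, and let $N_1,N_2$ be Poisson random measures that satisfy Assumption \ref{A2} with $n=1$. The factor $X$ and the stock price $S$ follow
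\begin{align*}
dX_t&=(b_2+A_2X_t)dt+\sigma_XdW_t+\int_\R e\,(N_1+N_2)(de,dt),\\
d\ln S_t&=(b_1+A_1X_t)dt+\sigma_SdW_t+\ln(1+\tilde\sigma)\,d\bar N_t .
\end{align*}
The coefficients and the initial values are constants, with $A_1\ne0$, $\sigma_S\ne0$ and $-1<\tilde\sigma\ne0$. An investor who sees the price learns the times of the common jumps, but not their effect on the factor.

Remove the jumps and the known drift from $\ln S$, and divide by $|\sigma_S|$. This gives \eqref{obs} with $H=A_1/|\sigma_S|$. For the estimation of $X$ with $Q=1$, Theorem \ref{main} yields
\[
\theta_c=\frac{A_1^2}{|\sigma_S|^2}\min\Big\{\frac{\alpha_1}{\alpha_1+3},\ \frac{\alpha_2}{\alpha_2+1}\Big\}.
\]
The mean reversion $A_2$, the volatility $\sigma_X$ and its correlation with the price do not enter.

\section{Concluding remarks}

We have found the exact breakdown threshold of risk-sensitive filtering for the linearly observed jump-diffusions of Assumptions \ref{A1} and \ref{A2}. The proof does not solve the modified Zakai equation of the jump system. A tempered mixture of Gaussian solutions reaches every parameter below the threshold, and no filter goes beyond it.

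Several questions remain open. We have not decided whether the value is finite at $\theta=\theta_c>0$. The filter constructed from \eqref{filter} has finite cost, but we do not claim that it minimizes $J_\theta$. Nonlinear sensors, unbounded diffusion coefficients, large jumps confined to a subspace, and observations that reveal part of a jump size are not covered.

\appendix
\setcounter{equation}{0}
\renewcommand\theequation{A\arabic{equation}}

\section*{Appendix A: Proof of Lemma \ref{code}}

\begin{proof}
Let $\tau_0=0$, and let $\tau_l$ be the first time in $(\tau_{l-1},T]$ at which $|M_t-M_{\tau_{l-1}}|\ge1$. Put $\tau_l=\infty$ if there is no such time. Let $N$ be the number of finite $\tau_l$ with $l\geq1$.

By Assumption \ref{A1} and Doob's inequality, on $\{\tau_{l-1}<\infty\}$ we have $\PP(\tau_l-\tau_{l-1}\le t\mid\mathcal F_{\tau_{l-1}})\le Ct$ for all $t>0$. Hence $\E e^{-s\tau_l}\le(C/s)^l$, and $\PP(N\ge l)\le e^{sT}(C/s)^l$ for every $s>0$. So $N$ has all exponential moments.

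For $1\le l\le N$, put
\[
i_l=\lceil l\tau_l/T\rceil\in\{1,\dots,l\},\qquad z_l=\lfloor M_{\tau_l}\rfloor-\lfloor M_{\tau_{l-1}}\rfloor\in\mathbb Z^n,
\]
where integer parts are taken coordinatewise. The sequence $(i_l)$ is nondecreasing. Since the jumps of $M$ are bounded by $K$, we have $|z_l|\le K':=1+K+2\sqrt n$.

Define a word of length $p$ to be any sequence $\fa=(i_l,z_l)_{l\le p}$ in which $(i_l)$ is nondecreasing, $1\le i_l\le l$, $z_l\in\mathbb Z^n$ and $|z_l|\le K'$. There are at most $4^p$ choices of $(i_l)$, so there are at most $C^p$ such words. Set
\[
M^\fa=\sum_{l\le p}z_l\one_{[i_lT/l,\,T]},
\]
and let $\fc$ be the word of length $N$ obtained from $M$ above. The process $M^\fc$ is adapted, because $\tau_l\le i_lT/l<\tau_l+T/l$. The process $\sum_{l\le N}z_l\one_{[\tau_l,T]}$ stays within $1+\sqrt n$ of $M$. Therefore
\[
\|M-M^\fc\|\le(1+\sqrt n)\sqrt T+K'\sum_{l\le N}\sqrt{T/l}\le C\sqrt{1+N}. \qedhere
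\]
\end{proof}

\section*{Appendix B: Proof of Lemma \ref{remove}}

\begin{proof}
Decrease $\theta$ slightly, keeping $\theta>\theta'$. By Section \ref{sec-red} we may assume that the cost $J$ of $u$ at $\theta$ is finite under $\PP$. We work in the filtration $\mathbb G$ on $[0,\delta]$, with $\delta<\min\{1,T\}$. All norms and exponentials refer to this interval, and the constants $C$ do not depend on $\delta$. Put $y=\cK M$ and $r=Hy$, so that $x=x^J+y$.

{\it Step 1: an energy estimate.} Let $\tau_k$ be the first time, capped at $\delta$, at which $\int_0^t|y|^2ds$ reaches $k$. Suppose that under some measure $\tilde\PP$ we have $dW^2=d\tilde W+(m-r)dt$ up to $\tau_k$, where $\tilde W$ is a Brownian motion, and that $W^1$ and $N_0$ keep their characteristics. Assumption \ref{A1} gives
\[
\tilde\E\sup_{t\le\tau_k}|M_t|^2\le C\delta\Big(1+\tilde\E\int_0^{\tau_k}(|m|^2+|y|^2)dt\Big).
\]
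Also $|y_t|\le C\sup_{s\le t}|M_s|$. Integrate in time. For small $\delta$ the term containing $y$ can be absorbed, and we get
\begin{equation}\label{energy}
\tilde\E\int_0^{\tau_k}|y|^2dt\le C\delta^2\big(1+\tilde\E\|m\|^2\big).
\end{equation}

Apply this with $m=0$ to the measures $\cD(r\one_{[0,\tau_k]})\PP$. Their entropies are bounded in $k$, so their densities are uniformly integrable. Hence $\PP'=\cD(r)\PP$ is a probability measure, equivalent to $\PP$.

Under $\PP'$, the process $W'=W^2+\int r\,dt$ is a $\mathbb G$-Brownian motion, and $\cJ$ has its original law. Moreover $Y=\int Hx^Jdt+W'$. So the law of $(\cJ,Y)$ under $\PP'$ is that of $(\cJ,Y^J)$ under $\PP$. In particular, the law of the observation on $[0,\delta]$ is equivalent to $\PP^0$. This proves the last assertion of the lemma.

{\it Step 2: comparison of entropies.} For $p>0$, let
\[
\Phi=\min\Big\{p,\ \frac{\theta'}2\|x^J-u\|_Q^2\Big\},\qquad \tilde\PP=\frac{e^\Phi}{\E'e^\Phi}\,\PP',\qquad \mathcal H=\tilde\E\Phi-\ln\E'e^\Phi .
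\]
Thus $\mathcal H$ is the entropy of $\tilde\PP$ relative to $\PP'$. The density is a function of $(\cJ,W')$ that is bounded above and away from zero. By martingale representation, its density process is a $\sigma(\cJ)$-measurable density times the stochastic exponential of some $\int m\cdot dW'$. (The process $m$ is the drift of F\"ollmer \cite{Fol85}.) Hence $\tilde W=W'-\int m\,dt$ is a $\tilde\PP$-Brownian motion, $W^1$ and $N_0$ keep their characteristics, and $\frac12\tilde\E\|m\|^2\le\mathcal H$. Letting $k\to\infty$ in \eqref{energy} gives
\[
\tilde\E\|y\|^2\le C\delta^2(1+\mathcal H).
\]
The entropy of $\tilde\PP$ relative to $\PP$ is therefore
\[
\mathcal H+\tilde\E\ln\cD(r)=\mathcal H+\tilde\E\int_0^\delta\Big(\frac12|r|^2-r\cdot m\Big)dt\le\mathcal H+C\delta(1+\mathcal H).
\]

We also have $\|x-u\|_Q^2\ge(1-\delta)\|x^J-u\|_Q^2-\delta^{-1}\|y\|_Q^2$. Jensen's inequality under $\tilde\PP$ now yields
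\[
\ln J\ge(1-\delta)\frac{\theta}{\theta'}\,\tilde\E\Phi-(1+C\delta)\mathcal H-C\delta .
\]
Choose $\delta$ so small that $(1-\delta)\theta/\theta'\ge1+C\delta$. Then $\ln J+C\delta\ge(1+C\delta)\ln\E'e^\Phi$. This bound does not depend on $p$, and the lemma follows on letting $p\to\infty$.
\end{proof}

\section*{Appendix C: Proof of Lemma \ref{time}}

\begin{proof}
Put $\vartheta=\theta q_*=1-\rho$. Since $w_*$ is an eigenvector of $\Theta\ge0$, replacing $v$ by $(w_*\cdot v)w_*$ does not increase the expression to be bounded. So we assume that $v$ is parallel to $w_*$. Then $|\eta^\tau-v|_\Theta^2=\vartheta|\eta^\tau-v|^2$. Denote the expectation in the lemma by $\beta(\tau)$.

Let
\[
\xi_t=w_*\cdot\Big(Y_t-\vartheta\int_0^tv_sds\Big).
\]
Let $\iota$ be the first integer $i\ge0$ such that $(i+1)\ell\le T$ and $\xi_{(i+1)\ell}-\xi_{i\ell}>\rho R\ell/2$, with $\iota=\infty$ if there is none. For $0\le k<k_0:=\lfloor T/(2\ell)\rfloor$, put
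\[
F_k=\big\{\iota\in\{k,k+1\}\big\},\qquad p_k=\EW\big[\cE_{(k+2)\ell}(v)\one_{F_k}\big].
\]
The process $\cE(v)$ is a positive supermartingale, and $(\iota+1)\ell$ is a stopping time. Each path lies in at most two of the $F_k$. Optional stopping therefore gives $\sum_kp_k\le2$.

Fix $\tau\in[k\ell,(k+1)\ell)$ with $\beta(\tau)<\infty$, and write $\sigma=(k+2)\ell$. Expanding the squares shows that
\begin{equation}\label{holder}
\cE_\sigma(\rho\eta^\tau+\vartheta v)=\Big[\cE_\sigma(\eta^\tau)\exp\Big\{\frac\vartheta2\int_0^\sigma|\eta^\tau-v|^2dt\Big\}\Big]^\rho\,\cE_\sigma(v)^\vartheta .
\end{equation}
Since $\vartheta^2\le\vartheta$ and $\beta(\tau)<\infty$, the drift $\vartheta(v-\eta^\tau)$ satisfies Novikov's condition under $\cE_\sigma(\eta^\tau)\W$. So the left side of \eqref{holder} is the density of a probability measure $\mathbb Q$.

Under $\mathbb Q$, the process $\xi_t-\rho R(t-\tau)^+$ is a Brownian motion on $[0,\sigma]$. The increments of $\xi$ over the blocks $i<k$ are normal with mean $0$ and variance $\ell$. The increment over block $k+1$ is normal with mean $\rho R\ell$ and variance $\ell$. Hence, for large $R$,
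\[
\mathbb Q(F_k^c)\le\frac T\ell\,e^{-\rho^2R^2\ell/8}=TR^{2-\varepsilon}e^{-\rho^2R^\varepsilon/8}\le\frac12 .
\]

Integrate \eqref{holder} over $F_k$ and apply H\"older's inequality. This gives $\frac12\le\beta(\tau)^\rho p_k^\vartheta$, that is, $\beta(\tau)\ge2^{-1/\rho}p_k^{-\gamma}$. The same bound is trivial when $\beta(\tau)=\infty$. By convexity,
\[
\int_0^{T/2}\beta(\tau)d\tau\ge2^{-1/\rho}\ell\sum_{k<k_0}p_k^{-\gamma}\ge2^{-1/\rho}\ell k_0\Big(\frac{k_0}2\Big)^\gamma\ge C^{-1}\ell^{-\gamma}. \qedhere
\]
\end{proof}

\end{document}
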